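# When Fresh Prompts Cannot Replace Repeated Ones: Response Floors and Exchange Rates for Multi-Response Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response training is usually justified by cost: a second response is cheaper than a new prompt. If the two cost the same, fresh prompts are expected to be at least as useful. We determine when this expectation holds. We study distribution-free minimax risk for well-specified classes of conditional distributions that have one prompt on which all models agree.

Under excess cross-entropy with a finite response set, $34nK$ independent pairs achieve at most twice the risk of $n$ prompts with $K$ responses each. Among $f$-divergences whose generator vanishes only at one, a guarantee of this form holds exactly for those within constant factors of KL divergence.

For responses of $T$ bits, multi-response risk $\varepsilon\ge 2^{-T}$ implies that $AnK$ independent pairs, $A\ge36$, achieve risk $O(\varepsilon+\varepsilon\sqrt{T/A})$ in squared Hellinger distance and $O(\varepsilon+(T\varepsilon^2/A)^{1/3})$ in total variation. Both bounds, capped at one, are tight for large $n$ when $K\ge2$ and $1\le\varepsilon K\le2^{T/2-2}$.

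For responses of unbounded length, the total variation risk that remains with unlimited prompts can be any nonincreasing function of $K$ with values in $[0,1]$. In particular, for every $K$, some class is learnable at a polynomial rate with $K+1$ responses per prompt and has maximal risk with $K$, however many prompts are supplied. The results are information-theoretic, and the separating classes are artificial.

## 1 Introduction

A fine-tuning dataset can contain a million prompts answered once, or a hundred thousand prompts answered ten times. Amin et al. [1] analyze this choice between single-response training (SRT) and multi-response training (MRT). With $n$ prompts and $K$ responses each, the empirical loss of a fixed model has variance
$$\frac{V_x}{n}+\frac{V_{y\mid x}}{nK},$$
where $V_x$ and $V_{y\mid x}$ are the variances across and within prompts. The first term is a *prompt floor*, which extra responses cannot lower. No corresponding floor appears for responses, because both terms vanish as $n$ grows. At fixed $nK$ the best choice is $K=1$, so their case for MRT rests on prompts being expensive.

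That calculation concerns estimating a loss. The goal of distributional fine-tuning is to learn the response distribution, and there two responses to one prompt can reveal something that neither reveals alone. Suppose prompt $x$ sometimes returns a private string $r_x$ and sometimes returns $r_x\oplus s$, where $s$ governs the answers to other prompts. Either string alone says nothing about $s$. Together they determine it.

This does not immediately give a separation, because the private strings are part of the distribution to be learned. The outcome depends on what the evaluation metric charges for failing to predict them. We ask *when* fresh prompts can replace repeated ones, *how much* repetition can be worth, and *which* errors survive unlimited prompts.

Our minimax results concern well-specified classes with a *blank prompt*, on which all models agree. The contributions are as follows.

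1. **A simulation theorem for cross-entropy.** On a finite response set, $34nK$ single-response pairs match the minimax KL risk of MRT within a factor of two. With a logarithmic overhead, every MRT algorithm can be simulated on every data distribution, with no model class and no blank prompt (Theorem 3.1).

2. **A characterization of cross-entropy.** An $f$-divergence whose generator vanishes only at one admits a constant-factor simulation if and only if it is within constant factors of KL (Theorem 3.2).

3. **Sharp laws in the response length.** For $T$-bit responses we bound the advantage of MRT in Hellinger distance and total variation. The bounds are attained in the range stated in the abstract. At a fixed small error, two responses per prompt can already save a factor of order $T$ in total responses (Theorems 4.1 and 4.2).

4. **An infinite hierarchy of learnability.** With unbounded response length, every nonincreasing sequence in $[0,1]$ is the sequence of total variation *response floors* of some class (Theorem 5.1). The separation between $K$ and $K+1$ responses persists under misspecification (Proposition 5.2).

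Under cross-entropy, then, cost accounts for the minimax benefit of MRT up to constants. Under total variation, which directly measures the missed probability mass, repeated responses can be indispensable.

**Related Work.** The generalization bounds of [1] concern bounded per-example losses and are consistent with our results. Dorner and Hardt [2] show that one label per input is asymptotically best for comparing two binary classifiers. Bilodeau, Foster and Roy [3] obtain single-response minimax rates from empirical entropy. Hierarchies in the number of observations per group are known for latent mixtures [4, 5], where small groups fail to identify the target. Here the law of a single prompt–response pair always identifies the target, and the hierarchy concerns learnability. Appendix A credits the techniques we use.

## 2 Learning from Repeated Prompts

Let $\mathcal X$ and $\mathcal Y$ be countable sets of prompts and responses. A *model* $P$ assigns a distribution $P(x)$ on $\mathcal Y$ to each prompt. An *instance* is a pair $(\mu,P)$, where $\mu$ is a prompt distribution. An $(n,K)$-*learner* receives $n$ independent prompts from $\mu$, with $K$ independent responses from $P(x)$ for each prompt $x$. It may output any model $h$.

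**Divergences.** For convex $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, the $f$-divergence with generator $\varphi$ is $D(p,q)=\sum_y q(y)\varphi(p(y)/q(y))$, with the usual limiting conventions. KL divergence has generator $\kappa(t)=t\log t-t+1$. We also use
$$H^2(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2,\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,$$
which satisfy $H^2\le\mathrm{TV}\le\sqrt{2H^2}$. Logarithms are natural.

**Risk.** Write $D_\mu(P,h)=\mathbb E_{x\sim\mu}D(P(x),h(x))$. A learner's risk is the expectation of this quantity, so KL risk is excess cross-entropy. For a class $\mathcal F$ of models, the minimax risk is
$$R_D(n,K)=\inf_{(n,K)\text{-learners}}\ \sup_{\mu,\ P\in\mathcal F}\ \mathbb E\,D_\mu(P,h).$$
Every $f$-divergence is jointly convex, so a randomized learner can be replaced by its average. We therefore take learners to be deterministic.

**The blank prompt.** Throughout, a *class* has a prompt on which all its models agree. Such a prompt can be adjoined to any family of models. It is used only to ensure that minimax risk does not decay faster than the reciprocal of the sample size (Lemma B.1). Our separations hold with or without it.

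## 3 When Can Fresh Prompts Replace Repeated Ones? A Characterization of Cross-Entropy

A single-response learner generally cannot reproduce a multi-response dataset. Under cross-entropy it can nevertheless reproduce the performance of any algorithm trained on one.

**Theorem 3.1 (Single-response simulation).** *Let $\mathcal Y$ be finite and $n,K\ge1$.*

*(a) For every $(n,K)$-learner $\mathcal A$ and all integers $A\ge2$ and $j\ge1$, there is a $(j(A+1)nK,1)$-learner $\mathcal A'$ such that, on every instance,*
$$\operatorname{risk}_{\mathrm{KL}}(\mathcal A')\le\frac{A}{A-1}\operatorname{risk}_{\mathrm{KL}}(\mathcal A)+A^{-j}\log|\mathcal Y|.$$

*(b) Every class satisfies $R_{\mathrm{KL}}(34nK,1)\le2R_{\mathrm{KL}}(n,K)$.*

**Synthetic responses.** The simulation considers every way to attach $K$ responses to $n$ prompts, and weights each dataset by its probability under the current model. It runs $\mathcal A$ on all of them, then reweights the outputs using real single-response data. The information cost of using synthetic responses is $nK$ times the current KL error. A better model therefore makes the next round cheaper, which gives a contraction.

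Part (b) limits what MRT can save. If prompts cost $C_p$ and responses cost $C_r$, SRT comes within a factor of two in risk using at most $34(1+C_p/C_r)$ times the MRT budget.

The contraction works because the same quantity measures both error and information cost. The next theorem shows that this is necessary.

**Theorem 3.2 (Only cross-entropy has a constant exchange rate).** *Let $D$ be an $f$-divergence with $\varphi(t)>0$ for all $t\ne1$. The following are equivalent.*

*(i) There is an integer $C\ge1$ such that $R_D(CnK,1)\le C\,R_D(n,K)$ for all $n,K\ge1$ and all classes with finite response sets.*

*(ii) There are constants $0<c_0\le c_1<\infty$ such that $c_0\mathrm{KL}\le D\le c_1\mathrm{KL}$ on all finite sets.*

Thus (i) fails for total variation, squared Hellinger distance, Jensen–Shannon divergence, reverse KL and $\chi^2$. The counterexamples may use large $K$ and large response sets.

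## 4 How Much Can Repetition Be Worth? Two Response-Length Laws

Cross-entropy charges for every bit of a response that the model fails to predict. Hellinger distance and total variation charge at most the probability of that response, whatever its length. This difference determines the value of repetition.

**Theorem 4.1 (Upper bounds on the advantage).** *Consider a class with finite $\mathcal Y$. Let $\varepsilon\in(0,1]$, let $A\ge1$ be an integer, and put $B=2+\log(|\mathcal Y|/\varepsilon)$ and $m=(A+35)nK$. Then*
$$R_{H^2}(n,K)\le\varepsilon\ \Longrightarrow\ R_{H^2}(m,1)\le84\varepsilon+592\,\varepsilon\sqrt{B/A},$$
$$R_{\mathrm{TV}}(n,K)\le\varepsilon\ \Longrightarrow\ R_{\mathrm{TV}}(m,1)\le12\varepsilon+20\,(B\varepsilon^2/A)^{1/3}.$$

**Theorem 4.2 (Matching separations).** *Let $T\ge4$, $K\ge2$ and $A\ge1$ be integers, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon K\le2^{T/2-2}$. Put*
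$$\gamma=10^{-4}\min\{1,\varepsilon K\}\,\frac{T\varepsilon^2}{A}.$$
*For all sufficiently large $n$ there are two classes with $\mathcal Y=\{0,1\}^T$, both satisfying $R_{H^2}(n,K)\le R_{\mathrm{TV}}(n,K)\le\varepsilon$, for which, respectively,*
$$R_{H^2}(AnK,1)\ge\tfrac1{16}\min\{1,\gamma^{1/2}\},\qquad R_{\mathrm{TV}}(AnK,1)\ge\tfrac18\min\{1,\gamma^{1/3}\}.$$

**Putting the bounds together.** Suppose $T\ge4$, $K\ge2$, $2^{-T}\le\varepsilon\le1$, $1\le\varepsilon K\le2^{T/2-2}$, $A\ge36$, and $n$ is large. Among classes of $T$-bit responses with $R_D(n,K)\le\varepsilon$, the largest possible single-response risk is as follows.

| Divergence | Largest possible $R_D(AnK,1)$ |
|---|---|
| KL | at most $2\varepsilon$ |
| Squared Hellinger | $\Theta\big(\min\{1,\ \varepsilon+\varepsilon\sqrt{T/A}\}\big)$ |
| Total variation | $\Theta\big(\min\{1,\ \varepsilon+(T\varepsilon^2/A)^{1/3}\}\big)$ |

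The dependence on length already appears at $K=2$. For a fixed small $\varepsilon$, SRT can need $\Omega(nT)$ pairs to bring either bounded risk below $1/16$, while $n$ prompts answered twice give risk $\varepsilon$. Conversely, $O(nT)$ pairs always suffice for risk $O(\varepsilon)$.

## 5 Which Errors Survive Unlimited Prompts? Arbitrary Response Floors

Define the *response floor* of a class at $K$ as $\lim_{n\to\infty}R_{\mathrm{TV}}(n,K)$. It lies in $[0,1]$, and it is nonincreasing in $K$ because responses can be discarded. For finite $\mathcal Y$, letting $A\to\infty$ in Theorem 4.1 shows that all floors are within a factor of 12 of one another. With unbounded response length, monotonicity is the only constraint.

**Theorem 5.1 (Every floor sequence occurs).** *For every sequence $1\ge e_1\ge e_2\ge\dots\ge0$, there is a class whose responses are finite binary strings such that, for all $n,K\ge1$,*
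$$e_K\le R_{\mathrm{TV}}(n,K)\le e_K+12K\,n^{-1/K}.$$

Taking $e_1=\dots=e_k=1$ and $e_{k+1}=0$ gives a class $\mathcal F_k$ that is learnable at rate $O(kn^{-1/(k+1)})$ with $k+1$ responses per prompt. With $k$ responses, its minimax risk is one for every $n$.

The failure is also visible to pass@ metrics. Call a response valid if it has positive probability under $P$. The proof shows that for any $(n,k)$-learner and any fixed number of attempts, some instance makes the chance of generating a valid response arbitrarily small.

**A tower of secrets.** Secret sharing hides information from $k$ responses and reveals it to $k+1$. A consistent learner must also predict the randomness used for sharing. We therefore share that randomness in a second, rarer response mode, share the second mode's randomness in a third, and continue indefinitely. Opening any level reveals all earlier levels, and the remaining levels have geometrically small mass.

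Learnability that relies on encoding the model in its outputs can be destroyed by slight misspecification [6]. This separation tolerates misspecification.

**Proposition 5.2 (The hierarchy is robust).** *For each $k\ge1$ there are $(2n,k+1)$-learners such that, on every instance, including those with $P\notin\mathcal F_k$,*
$$\mathbb E\,\mathrm{TV}_\mu(P,h)\le51\inf_{f\in\mathcal F_k}\mathrm{TV}_\mu(P,f)+o(1)$$
*as $n\to\infty$, uniformly over instances.*

## 6 Conclusion

Whether fresh prompts can substitute for repeated ones depends on the evaluation metric. For finite response sets, cross-entropy allows the substitution at constant cost, and this property characterizes it up to constants among the divergences of Theorem 3.2. Under Hellinger distance and total variation the cost can grow with response length. At unbounded length, each additional response per prompt makes new classes learnable.

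These are worst-case statements. The simulation takes exponential time, and we do not show that natural language exhibits the separations. The exact advantage for $2\le K\ll1/\varepsilon$ remains open.

## A Extended Related Work

**Repeated labels.** The crowdsourcing literature studies when to collect several labels and how to aggregate them [7, 8], mainly for classification. Chakraborty and Ma [9] let the learner return several responses at test time, with one demonstration per training prompt. We vary the number of training responses and require the whole conditional distribution to be learned.

**Reductions and aggregation.** Hopkins et al. [10] run a learner on all labelings of an unlabeled sample and then select among its outputs. Our simulation weights the labelings by the current model and iterates, which removes the dependence on the response set. The aggregation tools in Lemma B.2 are established ones: progressive mixtures and PAC-Bayesian comparison [11, 12], the bounded Hellinger test of Baraud and Birgé [13], and the Scheffé test [14]. We prove the versions that we need.

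**Encodings.** Ben-David et al. [6] make a class learnable by placing the identity of each distribution on a rare outcome. Jafar et al. [16] use secret sharing to prove a limitation of local regularization. Our towers apply Shamir's scheme [15] recursively, so that the encoding itself becomes learnable.

## B Theoretical Appendix

When an infimum over learners is not attained, we use learners arbitrarily close to it and pass to the limit.

### B.1 Preliminaries

**Lemma B.1 (Dilution).** *For every class, every $f$-divergence $D$ and every $a\in(0,1]$,*
$$R_D(\lfloor an\rfloor,K)\le(4/a)\,R_D(n,K).$$

*Proof.* Let $\mu'$ draw from $\mu$ with probability $a/2$ and return the blank prompt otherwise. Among $n$ draws from $\mu'$, let $Z$ count those taken from $\mu$. Markov's inequality gives $\Pr(Z\le an)\ge1/2$. The response law at the blank prompt is known, so $\lfloor an\rfloor$ real prompts suffice to generate an $(n,K)$-sample from $(\mu',P)$ conditioned on $Z\le an$. Run an optimal $(n,K)$-learner on this sample. Conditioning at most doubles its risk, and $D_\mu\le(2/a)D_{\mu'}$. ∎

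**Lemma B.2 (Aggregation).** *Let $(h_z)$ be finitely many models, $Q$ a prior on their indices, and $\lambda>0$. For each inequality below there is an estimator $\hat h$, using $m\ge1$ independent pairs, that satisfies it for every instance and every distribution $\rho$ on the indices:*
$$\mathbb E\,\mathrm{KL}_\mu(P,\hat h)\le\mathbb E_{\rho}\mathrm{KL}_\mu(P,h_z)+\mathrm{KL}(\rho,Q)/m,\tag{1}$$
$$\mathbb E\,H^2_\mu(P,\hat h)\le21\,\mathbb E_{\rho}H^2_\mu(P,h_z)+128\,\mathrm{KL}(\rho,Q)/m,\tag{2}$$
$$\mathbb E\,\mathrm{TV}_\mu(P,\hat h)\le3\,\mathbb E_{\rho}\mathrm{TV}_\mu(P,h_z)+2\lambda+\mathrm{KL}(\rho,Q)/(\lambda m).\tag{3}$$

*Proof.* We may assume that the right side is finite.

*KL.* Let $\hat h_t$ be the Bayes predictive model after $t$ pairs. The chain rule and Jensen's inequality give
$$\sum_{t=0}^m\mathbb E\,\mathrm{KL}_\mu(P,\hat h_t)=\mathbb E\log\frac{\prod_{t=1}^{m+1}P(y_t\mid x_t)}{\mathbb E_Q\prod_{t=1}^{m+1}h_z(y_t\mid x_t)}\le(m+1)\,\mathbb E_\rho\mathrm{KL}_\mu(P,h_z)+\mathrm{KL}(\rho,Q).$$
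By convexity, the average of $\hat h_0,\dots,\hat h_m$ satisfies (1).

*A comparison principle.* Suppose bounded statistics $\psi_{z,z'}=-\psi_{z',z}$ satisfy
$$\log\mathbb E\,e^{\psi_{z,z'}(x,y)}\le\alpha(z)-\beta(z').\tag{4}$$
Put $S(\rho,\rho')=\sum_{t\le m}\mathbb E_{\rho\otimes\rho'}\psi_{z,z'}(x_t,y_t)$. On distributions supported within the support of $Q$, consider
$$\Phi(\rho,\rho')=S(\rho,\rho')+\mathrm{KL}(\rho,Q)-\mathrm{KL}(\rho',Q).$$
This function is continuous, convex in $\rho$, concave in $\rho'$, and zero on the diagonal. The minimax theorem gives a data-dependent $\hat\rho$ with $\Phi(\rho,\hat\rho)\ge0$ for all $\rho$.

Fix $\rho$. The Donsker–Varadhan inequality with reference measure $\rho\otimes Q$, followed by Jensen's inequality and (4), gives
$$\mathbb E\big[S(\rho,\hat\rho)-m(\mathbb E_\rho\alpha-\mathbb E_{\hat\rho}\beta)-\mathrm{KL}(\hat\rho,Q)\big]\le0.$$
Combining this with $\Phi(\rho,\hat\rho)\ge0$ yields
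$$\mathbb E\,\mathbb E_{\hat\rho}\beta\le\mathbb E_\rho\alpha+\mathrm{KL}(\rho,Q)/m.$$
We output $\hat h=\mathbb E_{\hat\rho}h_z$ and use convexity. It remains to verify (4). Fix a prompt and write $p=P(x)$, $q=h_z(x)$ and $q'=h_{z'}(x)$.

*Hellinger.* Put
$$s=\frac{\sqrt{q'}+\sqrt q}2,\qquad d=\frac{\sqrt{q'}-\sqrt q}2,\qquad e=\sqrt p-s,\qquad \xi=\frac ds\in[-1,1],$$
with $0/0=0$. Let $a=\|e+d\|^2=2H^2(p,q)$ and $b=\|e-d\|^2=2H^2(p,q')$. Then $\langle s,d\rangle=0$, $4\langle e,d\rangle=a-b$, and $4\|e\|^2\le(\sqrt a+\sqrt b)^2\le3a+\frac32b$. Hence
$$\mathbb E_p\xi\le2\langle e,d\rangle+\|e\|^2\le\tfrac54a-\tfrac18b,\qquad \mathbb E_p\xi^2=\|d+e\xi\|^2\le2\|d\|^2+2\|e\|^2=a+b.$$
Since $\exp(v)\le1+v+v^2$ for $|v|\le1$, we get $\mathbb E_p\exp(\xi/16)\le1+(21a-b)/256$. After averaging over prompts, (4) holds for $\psi=\xi/16$ with $\beta(z)=H^2_\mu(P,h_z)/128$ and $\alpha=21\beta$. This proves (2).

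*Total variation.* Put $\sigma=\operatorname{sign}(q'-q)$ and $\xi(y)=\sigma(y)-\langle\sigma,(q+q')/2\rangle\in[-2,2]$. Then
$$\mathbb E_p\xi=\langle\sigma,p-q\rangle-\mathrm{TV}(q,q')\le3\,\mathrm{TV}(p,q)-\mathrm{TV}(p,q').$$
By Hoeffding's lemma, (4) holds for $\psi=\lambda\xi$ with $\beta(z)=\lambda\mathrm{TV}_\mu(P,h_z)$ and $\alpha=3\beta+2\lambda^2$. This proves (3). ∎

**Lemma B.3 (Bounded ratios; cf. [11]).** *If $p\le Vq$ with $V\ge1$, then $\mathrm{KL}(p,q)\le2(2+\log V)H^2(p,q)$.*

*Proof.* On $(0,1]$, the function $2(t-1)^2-\kappa(t^2)$ has derivative $-4\kappa(t)\le0$ and vanishes at one. On $[1,\infty)$, the function $(2+2\log t)(t-1)^2-\kappa(t^2)$ has second derivative $6-4/t-2/t^2\ge0$, and its value and derivative vanish at one. Both functions are therefore nonnegative. Substitute $t=\sqrt{p(y)/q(y)}$ and sum against $q$. ∎

The next lemma gives the single-response lower bounds in Theorems 3.2 and 4.2. A *padded class* has non-blank prompts $x=(c,i)\in[N]\times\mathbb N$, where $c$ is the *cluster* and $i$ is the *identifier*. Its models $P_{s,r}$ are indexed by a secret $s\in[\ell]^N$ and by pads $r_x$, chosen freely from a finite set. The distribution $P_{s,r}(x)$ depends on the pads only through $r_x$.

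**Lemma B.4 (Hiding).** *Suppose a padded class satisfies the following conditions, where $v\in(0,1]$.*

1. *There are distributions $\bar p_1,\dots,\bar p_\ell$ such that averaging $P_{s,r}(c,i)$ over a uniform pad gives $\bar p_{s_c}$.*
2. *Either $\sum_y\min_j\bar p_j(y)\ge1-v$, or $\ell=2$ and $H^2(\bar p_1,\bar p_2)\le v$.*
3. *For every $x=(c,i)$, every value of the other coordinates $s_{-c}$ and every distribution $q$, the average of $D(P_{s,r}(x),q)$ over uniform $(s_c,r_x)$ is at least $W$.*

*Then $R_D(m,1)\ge W/2$ whenever $m\le N/(8v)$.*

*Proof.* Let $\mu$ be uniform on $[N]\times[M]$, and draw the secret and pads uniformly. As $M\to\infty$, the identifiers of the $m$ training prompts and one test prompt are distinct with probability tending to one. Condition on distinct identifiers, on the test cluster $c$, and on $s_{-c}$.

Given $s_c=j$, the training clusters and responses are i.i.d. and independent of the test pad. Call their joint law $\Pi_j$. A single observation depends on $j$ only when its cluster is $c$, which has probability $1/N$.

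Under the first alternative in condition 2, the overlap $\sum_z\min_j\Pi_j(z)$ is at least $(1-v/N)^m\ge1/2$. Under the second, $H^2(\Pi_1,\Pi_2)\le mv/N\le1/8$, so the overlap $1-\mathrm{TV}(\Pi_1,\Pi_2)$ is again at least $1/2$. Replace each $\Pi_j(z)$ by this minimum in the conditional Bayes risk, and apply condition 3 to the learner's output on each dataset $z$. The result is at least $W/2$. Let $M\to\infty$. ∎

### B.2 Proof of Theorem 3.1 (Single-Response Simulation)

*One round.* Let $g$ be a model computed from earlier data. Draw fresh prompts $X=(x_1,\dots,x_n)$ and discard their responses. For each array $z\in\mathcal Y^{n\times K}$, let $h_z=\mathcal A(X,z)$. Define
$$Q=\bigotimes_{i=1}^n g(x_i)^{\otimes K},\qquad \rho=\bigotimes_{i=1}^nP(x_i)^{\otimes K}.$$
The learner knows $Q$. The distribution $\rho$ is the law of real responses to $X$ and appears only in the analysis. For every $D$,
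$$\mathbb E\,\mathbb E_\rho D_\mu(P,h_z)=\operatorname{risk}_D(\mathcal A),\qquad \mathbb E\,\mathrm{KL}(\rho,Q)=nK\,\mathbb E\,\mathrm{KL}_\mu(P,g).\tag{5}$$
Apply (1), conditionally on $g$ and $X$, with $AnK$ further pairs. This gives a model $g'$ with
$$\mathbb E\,\mathrm{KL}_\mu(P,g')\le\operatorname{risk}_{\mathrm{KL}}(\mathcal A)+\frac1A\,\mathbb E\,\mathrm{KL}_\mu(P,g).\tag{6}$$
The round uses at most $(A+1)nK$ pairs.

*Part (a).* Start from the uniform model, whose KL error is at most $\log|\mathcal Y|$, and iterate (6) $j$ times.

*Part (b).* Write $r(m)=R_{\mathrm{KL}}(m,1)\le\log|\mathcal Y|$. Take $\mathcal A$ optimal, let $g$ be an optimal estimate from $17nK$ pairs, and set $A=16$. By (6) and Lemma B.1 with $a=1/2$,
$$r(34nK)\le R_{\mathrm{KL}}(n,K)+\tfrac1{16}r(17nK)\le R_{\mathrm{KL}}(n,K)+\tfrac12r(34nK).$$
All terms are finite, so rearranging proves the claim. ∎

### B.3 Proof of Theorem 3.2 (Characterization of Cross-Entropy)

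Theorem 3.1(b) shows that (ii) implies (i). Assume that (ii) fails. We will build a class whose labels are expensive to miss and can be recovered from shares that are cheap to miss.

A *pattern* is a positive function $u$ on some $\mathbb Z_L$ with mean one. Its cost $d(u)$ and information $k(u)$ are the means of $\varphi(u)$ and $\kappa(u)$. Appending entries equal to one multiplies both by the same factor.

A *label family* consists of strictly positive distributions $p_1,\dots,p_\ell$ on a finite set $\mathcal Y_0$, together with a number $v$ for which they satisfy condition 2 of Lemma B.4. We require that some group of permutations of $\mathcal Y_0$ permutes the $p_j$ transitively. Put
$$\theta=v\log\ell,\qquad W=\min_q\frac1\ell\sum_jD(p_j,q).$$
If the group is also transitive on $\mathcal Y_0$, convexity shows that the uniform $q$ attains the minimum.

*Step 1: For every $\beta\ge1$, there are a label family and a pattern with*
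$$k(u)\ge\beta\theta>0,\qquad d(u)\le W/\beta.\tag{7}$$

Suppose first that no bound $D\ge c_0\mathrm{KL}$ holds with $c_0>0$. Then the infimum of $d(u)/k(u)$ over nonconstant patterns is zero. Indeed, a bound $d\ge c_0k$ would give $D(p,q)\ge c_0\mathrm{KL}(p,q)$ for positive $p,q$ with $q$ rational, by splitting outcomes until $q$ is uniform. Continuity extends this to all positive $p,q$. Mixing both with a vanishing amount of the uniform distribution extends it to all $p,q$, by joint convexity of $D$ and lower semicontinuity of KL.

Let
$$c_\varphi=\tfrac12\inf_{t>0}t\big[\varphi(3/(4t))+\varphi(1/(4t))\big].$$
The expression inside the infimum is continuous and positive. It has a positive, possibly infinite, limit at zero, and it tends to infinity at infinity. Thus $c_\varphi>0$.

Choose a nonconstant $u$ with $d(u)/k(u)\le c_\varphi/\beta^2$, and append ones until $k(u)\le1/2$. Set $v=k(u)/\beta$ and
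$$p_1=(1-v,\ 3v/4,\ v/4),\qquad p_2=(1-v,\ v/4,\ 3v/4).$$
Writing the second coordinate of $q$ as $tv$ shows that $W\ge c_\varphi v$. This gives (7).

Otherwise no bound $D\le c_1\mathrm{KL}$ holds. Then $\varphi(t)/\kappa(t)\to\infty$ along a sequence tending to $0$, $1$ or $\infty$.

- If $t\to0$, take the two permutations of $(t/2,1-t/2)$, with $v=(1-t)^2$. Then $\theta\le1$ and $W\ge\varphi(t)/2\to\infty$. Any fixed pattern with $k(u)\ge\beta$ eventually satisfies (7).
- If $t\to1$, take the same family. Then $\theta\to0$ and $W/\theta\to\infty$, since $\kappa(t)\sim(t-1)^2/2$.
- If $t\to\infty$, take $\ell=\lceil t^2\rceil$, $v=(t-1)/(\ell-1)\le1/t$, and $p_j=(1-v)\mathrm{Unif}[\ell]+v\delta_j$. Then $p_j(j)=t/\ell$, so $W\ge\varphi(t)/\ell$. Again $\theta\to0$ and $W/\theta\to\infty$.

In the last two cases use $u=(3/2,1/2,1,\dots,1)$, with the largest length for which $k(u)\ge\beta\theta$. Then $d(u)=O(\beta\theta)$, so (7) eventually holds.

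*Step 2: The class.* Given $C$, fix a family and a pattern satisfying (7) with $\beta=300C^2$. Let $N$ be large, $\mathcal S=[\ell]^N$, and $\mathcal Y=\mathcal Y_0\times\mathbb Z_L^{\mathcal S}$. Let $U$ be uniform on $\mathbb Z_L^{\mathcal S}$. With pads in $\mathbb Z_L$, define for $x=(c,i)$
$$P_{s,r}(x)=p_{s_c}\otimes q_{s,r_x},\qquad q_{s,a}(\omega)=u(\omega_s-a)\,U(\omega).$$
Averaging $q_{s,a}$ over $a$ gives $U$. Conditions 1 and 2 of Lemma B.4 therefore hold.

The quantity $\Delta(p,q)=D(p\otimes q_{s,a},q\otimes U)$ does not depend on $N$, $s$ or $a$, and $\Delta(p,p)=d(u)$. Put
$$W^*=\min_q\frac1\ell\sum_j\Delta(p_j,q).$$
This is finite, and data processing gives $W^*\ge W>0$. Averaging a minimizer over the symmetry group gives $q^*$ with $\Delta(p_j,q^*)=W^*$ for every $j$.

The average in condition 3 of Lemma B.4 is convex in the prediction. It is also invariant under translations of $\mathbb Z_L^{\mathcal S}$, since a translation only shifts the pad. It is therefore minimized by a prediction of the form $q\otimes U$, so condition 3 holds with $W^*$.

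*Step 3: Single responses.* Set $n=8C$ and $K=\lceil4N\log\ell/k(u)\rceil\le4N/(\beta v)+1$. For large $N$,
$$CnK\le\frac{8N}{75v}+8C^2\le\frac N{8v}.$$
Lemma B.4 gives $R_D(CnK,1)\ge W^*/2$.

*Step 4: Repeated responses.* Let $\omega^1,\dots,\omega^K$ be the second components of the responses to the first non-blank training prompt. Estimate the secret by maximizing
$$\Lambda(s',a')=\prod_{t=1}^Ku(\omega^t_{s'}-a').$$
For $s'\ne s$, this product has mean one. By Markov's inequality and a union bound, the probability that some such product reaches $e^{Kk(u)/2}$ is at most $L|\mathcal S|e^{-Kk(u)/2}\le L/|\mathcal S|$. At the true secret and pad, $K^{-1}\log\Lambda\to k(u)$ in probability. Thus the estimate $\hat s$ equals $s$ with probability $1-o(1)$ as $N\to\infty$, uniformly over instances.

On cluster $c$, output $p_{\hat s_c}\otimes U$. If all training prompts were blank, output $q^*\otimes U$ instead. Incorrect decoding costs at most $\max_{j,j'}\Delta(p_j,p_{j'})$, which is finite and independent of $N$. If non-blank prompts have mass $a$, the all-blank event contributes $a(1-a)^nW^*\le W^*/n$. Hence
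$$R_D(n,K)\le\frac{W^*}{8C}+\frac{W^*}{300C^2}+o(1)<\frac{W^*}{2C}$$
for large $N$. Together with Step 3, this shows that (i) fails for $C$, which was arbitrary. ∎

### B.4 Proof of Theorem 4.1 (Upper Bounds on the Advantage)

Either hypothesis gives $R_{H^2}(n,K)\le\varepsilon$. Mix an optimal learner's output with the uniform distribution, giving the latter weight $\varepsilon$. The Hellinger risk becomes at most $2\varepsilon$, and every response has probability at least $\varepsilon/|\mathcal Y|$. Lemma B.3 gives $R_{\mathrm{KL}}(n,K)\le4B\varepsilon$. By Theorem 3.1(b), $34nK$ pairs produce a model $g$ with KL risk at most $8B\varepsilon$.

We now simulate a learner that uses fewer prompts, trading accuracy for a lower information cost. For $a\in(0,1]$, Lemma B.1 supplies an $(\lfloor an\rfloor,K)$-learner with risk at most $4\varepsilon/a$ in the relevant divergence. Form $h_z$, $Q$ and $\rho$ from this learner and $g$, as in Section B.2. Aggregate with $AnK$ further pairs, so that at most $(A+35)nK$ pairs are used in total. By (5),
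$$\frac{\mathbb E\,\mathrm{KL}(\rho,Q)}{AnK}\le\frac{8aB\varepsilon}{A}.$$

For Hellinger distance, (2) bounds the risk by
$$\frac{84\varepsilon}{a}+\frac{1024\,aB\varepsilon}{A}.$$
Choosing $a=\min\{1,\sqrt{A/(16B)}\}$ gives the first claim.

For total variation, (3) with $\lambda=2\sqrt{aB\varepsilon/A}$ bounds the risk by
$$\frac{12\varepsilon}{a}+8\sqrt{\frac{aB\varepsilon}{A}}.$$
Choosing $a=\min\{1,(A\varepsilon/B)^{1/3}\}$ gives the second. ∎

### B.5 Proof of Theorem 4.2 (Matching Separations)

*The class.* Fix $w\in(0,1/2]$ and $\delta\in(0,1]$ with $w^2\delta^3\le\gamma$. Put
$$\eta=\frac\varepsilon2,\quad J=\lceil\eta K\rceil,\quad z=\frac{\eta K}J,\quad b=\Big\lfloor\frac T2\Big\rfloor,\quad p=\frac{z^2}{49},\quad G=\Big\lfloor\frac{\varepsilon np}{w\delta}\Big\rfloor.$$
Then $\frac12\min\{1,\varepsilon K\}\le z\le1$ and $J\le2^{T/2-2}$. Take $n$ large enough that $G\ge1$.

The secret consists of blocks $s_{g,j}\in\{0,1\}^b$, one for each group $g\in[G]$ and slot $j\in[J]$. There is one cluster for each of its $N=GJb$ bits. Every non-blank prompt $x$ has a pad $(r_{x,1},\dots,r_{x,J})$ of $b$-bit strings. If its cluster $c$ lies in group $g$, it responds as follows.

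- With probability $w$, return a bit that equals $s_c$ with probability $(1+\delta)/2$.
- With probability $\eta$, draw $j\in[J]$ and $e\in\{0,1\}$ uniformly, and return $(j,\,e,\,r_{x,j}\oplus e\,s_{g,j})$.
- Otherwise return $\bot$.

There are $3+2J2^b\le2^T$ possible responses, so they embed in $\{0,1\}^T$.

*Repeated responses.* A prompt in group $g$ reveals $s_{g,j}$ if its responses include both $(j,0,\cdot)$ and $(j,1,\cdot)$. Split the responses into two parts, each of size at least $K/3$, and look for one type in each part. This shows that the block is revealed with probability at least $(1-e^{-z/6})^2\ge p$.

Let $\mu_g$ be the mass of group $g$. The probability that the block of a test prompt was never revealed is at most
$$\sum_g\mu_g(1-\mu_gp)^n\le\frac G{np}.$$
The learner gives mass $w$ to the correct bit distribution if the block is known, and to a fair bit otherwise. It puts the remaining mass on $\bot$. Therefore
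$$R_{\mathrm{TV}}(n,K)\le\eta+\frac{w\delta}2\cdot\frac G{np}\le\varepsilon.$$

*Single responses.* A uniform pad makes the triple uniform. Thus conditions 1 and 2 of Lemma B.4 hold with $v=w\delta^2\ge w(1-\sqrt{1-\delta^2})$. Using $G\ge\varepsilon np/(2w\delta)$, $Jz=\eta K$ and $b\ge T/3$, we obtain
$$\frac N{8v}\ge\frac{\min\{1,\varepsilon K\}\,T\varepsilon^2\,nK}{9408\,w^2\delta^3}\ge AnK.$$

For total variation, take $w=1/2$ and $\delta=\min\{1,\gamma^{1/3}\}$. Flipping $s_c$ changes the probability of the bit $1$ by $w\delta$. Condition 3 therefore holds with $W=w\delta/2$, and the risk is at least $\delta/8$.

For Hellinger distance, take $\delta=1$ and $w=\frac12\min\{1,\gamma^{1/2}\}$. Each bit has probability $w$ under one value of $s_c$ and zero under the other. Since $(\sqrt w-\sqrt t)^2+t\ge w/2$ for all $t\ge0$, condition 3 holds with $W=w/4$. The risk is at least $w/8$. ∎

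The additive $\varepsilon$ in the last two rows of the table is also necessary. Let every non-blank prompt return its own arbitrary bit with probability $\varepsilon$, and $\bot$ otherwise. Predicting $\bot$ has risk at most $\varepsilon$. With uniformly random bits, the same two-point bounds give risk at least $\varepsilon/4$ on an unseen prompt, and $\mu$ can make almost all test prompts unseen.

### B.6 Proof of Theorem 5.1 (Response Floors)

*The class.* Put $w_k=e_k-e_{k+1}$ and $w_\infty=\lim_ke_k$. Non-blank prompts are natural numbers. Each model has a modulus $M\ge1$ and treats a prompt as its residue $x\in\mathbb Z_M$.

For each $k\ge1$, the model has a *tower* with levels $j=1,2,\dots$. Level $j$ uses the field $\mathbb F_{k,j}$ of order $2^{b_{k,j}}$, whose elements we identify with bit strings. Here
$$b_{k,1}=M+2k,\qquad b_{k,j}=kM\sum_{i<j}b_{k,i}\quad(j\ge2).$$
At this level, each residue $x$ has a polynomial
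$$\pi_{k,j,x}(t)=\sigma_{k,j}\,t^k+\sum_{d=0}^{k-1}r_{k,j,x,d}\,t^d,$$
whose coefficients $r_{k,j,x,d}\in\mathbb F_{k,j}$ are free parameters. We set $\sigma_{k,1}=0$. For $j\ge2$, $\sigma_{k,j}$ is the concatenation of all free coefficients at levels $1,\dots,j-1$ of tower $k$, over all residues. It has exactly $b_{k,j}$ bits, and together with $M$ it determines those levels completely. Each residue also has a free string $r_x\in\{0,1\}^M$.

The response to $x$ is

- $(M,k,j,t,\pi_{k,j,x}(t))$ with probability $w_k2^{-j}$, where $t$ is uniform in $\mathbb F_{k,j}$;
- $(M,\infty,r_x)$ with probability $w_\infty$;
- $\bot$ with probability $1-e_1$.

Encode these responses injectively as binary strings. The class consists of all choices of $M$ and of the free parameters.

*Step 1: Lower bound.* Fix $M$, let $\mu$ be uniform on $[M]$, and draw all free parameters independently and uniformly. As $M\to\infty$, the training prompts and the test prompt $x_0$ are distinct with probability tending to one. Condition on distinct prompts, and on the tower, level and evaluation point of every training response.

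Fix $k\ge K$, a level $j_0$ and a point $t_0$. We claim that $\pi_{k,j_0,x_0}(t_0)$ is uniform and independent of the sample.

Expose the free coefficients of tower $k$ one level at a time. Given the earlier levels, $\sigma_{k,j}$ is fixed. Each training polynomial at level $j$ is observed at no more than $K\le k$ distinct points. The Vandermonde map from its $k$ free coefficients to those values is onto, so the values are independent and uniform. Different prompts use independent coefficients. At level $j_0$, the same argument covers the additional value at $(x_0,t_0)$.

These conditional laws do not depend on the earlier coefficients. All the values under consideration are therefore jointly uniform. The other towers and the strings $r_x$ are independent of tower $k$, which proves the claim. Likewise, $r_{x_0}$ is uniform and independent of the sample.

Let $V$ be the set of responses to $x_0$ produced by the towers $k\ge K$ and by the $\infty$ component. Its true probability is $\sum_{k\ge K}w_k+w_\infty=e_K$. Given the sample, any fixed string belongs to $V$ with probability at most $2^{-M}$. Hence every learner satisfies $\mathbb E\,h(V\mid x_0)\le2^{-M}$ under the conditioning. Since
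$$\mathrm{TV}(P(x_0),h(x_0))\ge e_K-h(V\mid x_0),$$
letting $M\to\infty$ proves the lower bound. For $\mathcal F_k$ with $K\le k$, the set $V$ is the whole support, so a union bound also gives the pass@ statement in Section 5.

*Step 2: Upper bound.* Let $a$ be the mass of non-blank prompts. We may assume $a>0$. Fix $k<K$ with $w_k>0$. A training prompt *opens* level $j$ of tower $k$ if its first $k+1$ responses come from that level and have distinct evaluation points. These responses contain $M$, and interpolation recovers $\sigma_{k,j}$. Since $|\mathbb F_{k,j}|\ge(k+1)^2$, each training prompt opens the level with probability at least $\frac a2(w_k2^{-j})^{k+1}$.

Let $J_k$ be the highest opened level, with $J_k=1$ if none is opened. The learner knows every level below $J_k$, at all prompts. The unknown part of the tower has mass $w_k2^{1-J_k}$.

Put $y=w_k^{-1}(2/(an))^{1/(k+1)}$. For $j\ge2$,
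$$\Pr(J_k<j)\le\exp\big(-(2^jy)^{-(k+1)}\big)\le\min\{1,(2^jy)^2\}.$$
Splitting the following sum according to whether $2^jy\le1$ gives
$$\mathbb E\,2^{1-J_k}=\sum_{j\ge2}2^{1-j}\Pr(J_k<j)\le8y.$$
The expected unknown mass of this tower at a test prompt is thus at most
$$8aw_ky\le8(2/n)^{1/(k+1)}\le12\,n^{-1/K}.$$

The learner gives $\bot$ and all recovered responses their true probabilities, and adds the remaining mass to $\bot$. Its total variation error is at most the unknown mass. The towers $k\ge K$ and the $\infty$ component contribute at most $e_K$. Summing over $k<K$ completes the proof. ∎

### B.7 Proof of Proposition 5.2 (Robustness)

In $\mathcal F_k$, only tower $k$ has positive weight. From each of the first $n$ prompts, form a candidate model as follows. If its responses have the format of an opened level, decode the lower levels as in Section B.6. Otherwise use the trivial model, which agrees with the class on the blank prompt and returns $\bot$ elsewhere. Add the trivial model as one more candidate. Aggregate these $n+1$ candidates by (3), using a uniform prior, $\lambda=n^{-1/2}$, and one response from each remaining prompt.

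Fix $f\in\mathcal F_k$. Put $\eta=\mathrm{TV}_\mu(P,f)$ and $\zeta=n^{-1/(k+2)}$, and let $a$ be the mass of non-blank prompts. If $a<8(\eta+\zeta)$, the trivial model is within $9\eta+8\zeta$ of $P$. Otherwise, choose the largest $j\ge1$ with $a2^{-j}\ge4(\eta+\zeta)$.

For non-blank $x$, let $\nu_x$ be the pointwise minimum of $P(x)$ and the level-$j$ part of $f(x)$. Then
$$\mathbb E\big[\nu_x(\mathcal Y)\,\mathbf 1\{x\text{ non-blank}\}\big]\ge a2^{-j}-\eta\ge\tfrac34a2^{-j}.$$
Every atom of $\nu_x$ has mass at most $2^{-j}/|\mathbb F_{k,j}|\le2^{-j}/(4k)$. So a training prompt yields $k+1$ distinct responses from level $j$ of $f$ with probability at least
$$\mathbb E\Big[\big(\nu_x(\mathcal Y)-\tfrac142^{-j}\big)_+^{k+1}\,\mathbf 1\{x\text{ non-blank}\}\Big]\ge\big(\tfrac12a2^{-j}\big)^{k+1}\ge\zeta^{k+1},$$
where the first inequality is Jensen's. The resulting candidate is within $a2^{1-j}\le16(\eta+\zeta)$ of $f$.

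In either case, some candidate is within $17\eta+16\zeta$ of $P$, except with probability at most $e^{-n\zeta^{k+1}}$. Apply (3) conditionally on the candidates, with $\rho$ concentrated on the best one:
$$\mathbb E\,\mathrm{TV}_\mu(P,h)\le51\eta+48\zeta+3e^{-n\zeta^{k+1}}+\frac{2+\log(n+1)}{\sqrt n}.$$
The last three terms tend to zero and do not depend on the instance. Taking the infimum over $f$ proves the proposition. ∎
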